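# Convergence and asymptotic optimality of the on-line Boundary Adaptation Rule on a bounded range, without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Boundary Adaptation Rule ($BAR_r$) of Martinez and Van Hulle trains an $N$-point scalar quantizer by shrinking the interval that contains the current input. Their convergence theorem covers the averaged dynamics for bounded densities. We treat the on-line rule itself, for every $r>0$ on a bounded range, with steps capped where necessary so that boundaries cannot cross.

Every source law with at least $N$ support points, including singular and atomic laws, has a unique equilibrium. With learning rates $c/(t+t_0)$, the rule converges to it along every input sequence whose empirical distribution tends to that law. For the averaged dynamics, a time integral of the equidistortion error is bounded in terms of $r$ and $N$ alone. For a small constant learning rate, we prove a finite-time distortion bound valid on every input sequence. For i.i.d. inputs and suitable learning rates and horizons, this bound implies that the rule attains Zador's optimal constant as $N\to\infty$. In contrast, for every $r>0$ and $N\ge25$, there is a smooth positive density for which the equilibrium of the averaged fast rule $FBAR_r$ is unstable.

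**Key words:** adaptive scalar quantization, competitive learning, equidistortion, individual sequences, stochastic approximation, Liapunov function, Zador's theorem.

## 1 Introduction

An $N$-point scalar quantizer divides the input range into intervals $R_1,\dots,R_N$ and represents each input in $R_j$ by a level $y_j$. For a source with law $\mu$, its $r$-th power distortion is

$$D_r=\sum_{j=1}^N\int_{R_j}|z-y_j|^r\,d\mu(z).\tag{1}$$

The equidistortion principle, which goes back to Panter and Dite (1951), says that for large $N$ a good quantizer should make the terms of this sum nearly equal.

Martinez and Van Hulle (1995) turned this principle into an on-line learning rule, $BAR_r$. Their Theorem 1 states that the associated *average* rule, a system of differential equations, converges to a unique boundary vector. For $r>0$ it assumes a bounded density with bounded support, and it gives no rate. The passage to the on-line rule rests on a small-fluctuation argument, and the minimization of $D_r$ on a high-resolution approximation. Convergence with probability one was proved for $r=0$ by Van Hulle and Martinez (1994); we know of no later proof for $r>0$. For the fast variant $FBAR_r$, the 1995 article identifies the equilibrium but does not prove convergence.

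The average rule is a cooperative tridiagonal system. For such systems, Smillie (1984) proved a convergence theorem and Fiedler and Gedeon (1999) constructed Liapunov functions. Benaïm and Hirsch (1999) and Benaïm (2000) studied stochastic algorithms with a cooperative average. These theories use differentiable vector fields, whereas for a general source the field here need not be continuous.

Other quantizers that adapt from their own past outputs were proposed by Ortega and Vetterli (1997) and by Meron and Feder (2006). The latter also shrink the active interval, using shared randomness, and obtain the optimal point density at high resolution. For arbitrary input sequences, Linder and Lugosi (2001), Weissman and Merhav (2002) and György *et al.* (2004) compete with the best $N$-point quantizer at fixed $N$. That benchmark is stronger than ours, but their codes are randomized and spend part of the message describing the quantizer in use. Cont and Heidari (2026) study a deterministic scheme under a different criterion, entropy at a fixed error tolerance.

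In this article we strengthen the convergence theorem of Martinez and Van Hulle for $0<r<\infty$ on a bounded range. Theorem 1 replaces the density assumption by the requirement of at least $N$ support points, covers the on-line rule, and gives explicit error bounds. Theorem 2 shows that convergence of the average rule does not extend to $FBAR_r$. Theorem 3 bounds the distortion of $BAR_r$ with a small constant learning rate on every input sequence, and Theorem 4 deduces asymptotic optimality. The positive results come from one family of convex Liapunov functions, $\sum_j\int^{x_j}(G(z)-j)\,dz$, for suitable increasing functions $G$.

## 2 High-Resolution Quantization

Throughout, $0<r<\infty$, $N\ge2$, and the range is rescaled to $[0,1]$. The source law $\mu$ is a Borel probability measure on $[0,1]$, and $p$ is the density of its absolutely continuous part. Put

$$H=\Big(\int_0^1p^{1/(r+1)}\Big)^{r+1},\qquad c_r=\frac1{2^r(r+1)}.$$

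Zador's theorem states that the least distortion $D^{\rm opt}_{r,N}$ of an $N$-point quantizer satisfies

$$N^rD^{\rm opt}_{r,N}\longrightarrow c_rH\tag{2}$$

(Graf and Luschgy, 2000; see Graf *et al.*, 2008, Sections 1 and 2, for all $r>0$).

A *boundary vector* is a vector $x$ with $0=x_0\le\dots\le x_N=1$. Its intervals are $R_j=[x_{j-1},x_j)$, the last one being closed. Their lengths are $\delta_j$ and their midpoints are $y_j$.

A boundary that oscillates around an atom shares that atom between two intervals. To allow for this, we define a *state* as a pair $(x,u)$ with

$$0=u_0\le\dots\le u_N=1,\qquad \mu([0,x_j))\le u_j\le\mu([0,x_j]).$$

Let $\mu_j$ be the image of Lebesgue measure on $(u_{j-1},u_j)$ under the quantile function of $\mu$. It is carried by $[x_{j-1},x_j]$, and $\sum_j\mu_j=\mu$. Set

$$w_j=\delta_j^r(u_j-u_{j-1}),\qquad W=\sum_jw_j,\qquad D_r=\sum_j\int|z-y_j|^r\,d\mu_j(z).$$

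The choice $u_j=\mu([0,x_j))$ for $0<j<N$ gives $w_j=\delta_j^r\mu(R_j)$ and recovers eq. (1). If $\mu$ has no atoms, it is the only choice.

The next two propositions replace the usual approximation $D_r\approx c_rW$ by statements valid for every $\mu$.

**Proposition 1:** There are a constant $C_r$ and a sequence $\varepsilon_N\to0$, the latter depending on $\mu$ and $r$, such that every state satisfies

$$N^rW\ge H,\qquad N^rD_r\le c_rH+C_r(N^rW-H)+\varepsilon_N.$$

*Proof:* Let $a(z)=N\delta_j$ on $R_j$, so that $\int1/a\le1$. For $k>0$ let $a_k=\min(a,k)$, so that $\int1/a_k\le1+1/k$. Hölder's inequality gives

$$\int a^rp\ge H,\qquad \int a_k^rp\ge H(1+1/k)^{-r}\ge H-rH/k.$$

Hence $\rho=N^rW-H\ge0$. We split $N^rD_r$ into three parts.

The singular part of $\mu$ contributes at most $\rho$ to $N^rW$, and therefore at most $\rho$ to $N^rD_r$.

The density on intervals with $a>2k$ contributes at most

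$$\int_{a>2k}a^rp\le\frac{\int(a^r-a_k^r)p}{1-2^{-r}}\le\frac{\rho+rH/k}{1-2^{-r}}.$$

On any other interval of positive length, let $\bar p_j$ be the mean of $p$. Then

$$\int_{R_j}|z-y_j|^rp\le c_r\delta_j^r\int_{R_j}p+\delta_j^r\int_{R_j}|p-\bar p_j|.$$

These intervals contribute at most $c_r(H+\rho)+(2k)^r\Omega(2k/N)$. Here $\Omega(h)$ is the supremum of $\sum_I\int_I|p-\bar p_I|$ over families of disjoint intervals of length at most $h$. Approximating $p$ in $L^1$ by continuous functions shows that $\Omega(h)\to0$ as $h\to0$. Add the three bounds and let $k$ tend to infinity sufficiently slowly with $N$. QED.

**Proposition 2:** For every $\varepsilon>0$ there is a Lipschitz function $v:[0,1]\to(0,\infty)$ with $\int_0^11/v=1$ and $\int v^r\,d\mu\le H+\varepsilon$.

*Proof:* Let $0<\gamma<1$. Put $v_0=\gamma$ on a Lebesgue null set carrying the singular part of $\mu$, and $v_0=\max\{\gamma,(p+\gamma)^{-1/(r+1)}\}$ elsewhere. Then

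$$\int v_0^r\,d\mu\le\gamma^r+\int p^{1/(r+1)},\qquad \int1/v_0\le\int(p+\gamma)^{1/(r+1)}.$$

For small $\gamma$, the scale-invariant product $(\int v_0^r\,d\mu)(\int1/v_0)^r$ is therefore less than $H+\varepsilon$. The function $v_0$ is a limit of Lipschitz functions with values in $[\gamma,1/\gamma]$, almost everywhere for both $\mu$ and Lebesgue measure. Apply dominated convergence and rescale. QED.

### Average learning rule

With the learning rate absorbed into the time $\tau$, the average rule is

$$\frac{dx_j}{d\tau}=w_{j+1}-w_j,\qquad j=1,\dots,N-1.\tag{3}$$

A *solution* is a Lipschitz path $x(\tau)$ together with a measurable $u(\tau)$ such that, for almost every $\tau$, the pair is a state and eq. (3) holds. An *equilibrium* is a state with $w_1=\dots=w_N$. When $\mu$ has a density, these are the notions used by Martinez and Van Hulle.

## 3 Generalized Boundary Adaptation Rule

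Let $X_0,X_1,\dots\in[0,1]$ be the inputs, and let $x(0)$ be any strictly ordered boundary vector. Fix $0<\kappa<1/2$. At time $t$, let $R_{J_t}$ be the interval containing $X_t$ and let $\ell_t$ be its length. The update is

$$x_j(t+1)=x_j(t)+h_t\big(\mathbb 1_{J_t=j+1}-\mathbb 1_{J_t=j}\big),\qquad h_t=\min\{\eta_t\ell_t^r,\ \kappa\ell_t\},\tag{4}$$

for $0<j<N$. If $r\ge1$ and $\eta_t\le\kappa$, the cap $\kappa\ell_t$ has no effect, and eq. (4) is exactly $BAR_r$. If $r<1$, the uncapped rule can make boundaries cross. Eq. (4) always keeps them strictly ordered.

Consider positive rates with $\eta_t\to0$ and $\sum\eta_t=\infty$. Put $\tau_t=\sum_{i<t}\eta_i$, and $\bar X(\tau)=X_t$ for $\tau_t\le\tau<\tau_{t+1}$. We call the input sequence *$\mu$-typical* for these rates if

$$\lim_{a\to\infty}\frac1b\int_a^{a+b}\varphi(\bar X(\tau))\,d\tau=\int\varphi\,d\mu\tag{5}$$

for every $b>0$ and every continuous $\varphi$. Finally, put

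$$(\beta,K)=(2,\,2r)\quad\text{if }r\ge1,\qquad(\beta,K)=(1+1/r,\ 2^{1+1/r})\quad\text{if }r<1.$$

**Theorem 1:** Let $\mu$ be any probability measure on $[0,1]$ whose support has at least $N$ points. There is exactly one equilibrium $(x^*,u^*)$, and its common value $q=w_1=\dots=w_N$ is positive. Moreover:

(a) All solutions of eq. (3) converge to $x^*$, uniformly over solutions, and satisfy

$$\int_0^\infty\sum_{j=1}^N|w_j-q|^\beta\,d\tau\le KN^2.\tag{6}$$

(b) The on-line rule (4) converges to $x^*$ along every $\mu$-typical sequence. In particular, it converges

- for $\eta_t=c/(t+t_0)$ with $c,t_0>0$, along every sequence whose empirical distributions converge weakly to $\mu$;
- almost surely for i.i.d. inputs with law $\mu$, if $\sum\eta_t=\infty$ and $\eta_t\log t\to0$.

(c) Suppose that $r\ge1$, that $\mu$ has no atoms, that the inputs are i.i.d. with law $\mu$, and that $\eta_t=\eta\le\kappa$. Let $\omega(\varepsilon)=\sup_z\mu([z,z+\varepsilon])$. For all $T\ge1$ and $0<\varepsilon<1$,

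$$\frac1T\sum_{t<T}E\sum_{j=1}^N\big(w_j(x(t))-q\big)^2\le2rN\Big(\frac N{\eta T}+\frac\eta\varepsilon+6r\varepsilon+6\omega(\varepsilon)\Big).\tag{7}$$

The proof is given in Appendix 1. The support condition excludes only sources that can be quantized without error by fewer than $N$ levels. By the ergodic theorem, the first case of (b) includes almost every realization of any stationary ergodic source with marginal $\mu$. For a bounded density, taking $\eta=\kappa T^{-2/3}$ and $\varepsilon=T^{-1/3}$ in (c) gives a bound of order $T^{-1/3}$. No lower bound on the density is needed.

### Difference between $BAR_r$ and $FBAR_r$

The fast rule moves every boundary after each input. Its average dynamics, on strictly ordered boundary vectors, is

$$\frac{dx_j}{d\tau}=\frac1{N-j}\sum_{k>j}w_k-\frac1j\sum_{k\le j}w_k.\tag{8}$$

Martinez and Van Hulle (1995, Theorem 2) showed that its rest points satisfy $w_1=\dots=w_N$. The two rules thus share their equilibrium, but its stability can differ.

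**Theorem 2:** For every $r>0$ and $N\ge25$, there is a smooth positive density on $[0,1]$ for which the unique equilibrium of eq. (8) is linearly unstable. The initial vectors from which eq. (8) converges to it form a Lebesgue null set.

The proof is given in Appendix 2.

## 4 Distortion Comparisons

We now keep the learning rate constant and make no statistical assumption on the inputs. The input $X_t$ is represented by the midpoint $\hat X_t$ of its interval before the update, so $|X_t-\hat X_t|\le\ell_t/2$. A decoder that knows $x(0)$ can reproduce eq. (4) from the indices $J_t$ alone.

As in the companding model of Bennett (1948), a competitor is described by a *spacing function* $s>0$. The value $s(z)$ is its interval length near $z$, and $\int1/s$ is the number of intervals it uses. The competitor may be chosen after all inputs are known.

**Theorem 3:** Let $\eta_t=\eta\le\kappa$. Let $s:[0,1]\to(0,\infty)$ be $L$-Lipschitz, with $\int_0^11/s\le N$ and

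$$\theta=1-2\kappa-(1+1/r)L>0.$$

For every initial vector, every input sequence in $[0,1]$ and every $T\ge1$,

$$\frac1T\sum_{t<T}\ell_t^r\le\frac{\theta^{-r}}T\sum_{t<T}s(X_t)^r+\frac{rN^2}{\eta T}+\chi,\tag{9}$$

where $\chi=0$ if $r\ge1$, and $\chi=(1+r)(\eta/\kappa)^{r/(1-r)}$ if $r<1$.

*Proof:* We telescope a potential, as is customary in on-line learning (Cesa-Bianchi and Lugosi, 2006). Let $G(z)=c\int_0^z1/s$, with $c\ge1$ chosen so that $G(1)=N$, and put

$$V(x)=\sum_{j=1}^{N-1}\int_0^{x_j}(G(z)-j)\,dz.$$

Any two values of $V$ differ by at most $N^2$.

Consider one step and omit the index $t$. Moving the left boundary changes $V$ by at most $h\,(G(x_{J-1}+h)-J+1)$. Moving the right boundary changes it by at most $h\,(J-G(x_J-h))$. If one of these boundaries is a fixed endpoint, the corresponding bound is nonnegative and remains valid. Thus

$$\Delta V\le h(1-m),\qquad m=G(x_J-h)-G(x_{J-1}+h)\ge0.$$

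We claim that every $z\in[x_{J-1},x_J]$ satisfies

$$\ell^r(1+r-rm)\le\theta^{-r}s(z)^r.\tag{10}$$

This is clear if $m\ge1+1/r$, so suppose $m<1+1/r$. On the interval we have $s\le s(z)+L\ell$, whence

$$m\ge\frac{(1-2\kappa)\ell}{s(z)+L\ell},\qquad\text{and so}\qquad\theta\ell\le m\,s(z).$$

Eq. (10) follows, since $m^r(1+r-rm)\le1$ for all $m\ge0$.

If $h=\eta\ell^r$, eq. (10) gives $\ell^r+(r/\eta)\Delta V\le\theta^{-r}s(X)^r$. Otherwise $h=\kappa\ell<\eta\ell^r$, which forces $r<1$ and $\ell^{1-r}<\eta/\kappa$. In that case $\ell^r+(r/\eta)\Delta V\le(1+r)\ell^r\le\chi$. Summing over $t$ proves eq. (9). QED.

Since the initial vector is arbitrary, eq. (9) holds on every time window, with a competitor chosen for that window. This quantifies the ability of $BAR_r$ to follow a changing source. It also gives a comparison with arbitrary codebooks.

**Proposition 3:** Let $\eta_t=\eta\le\kappa\le1/8$ and $\varepsilon>0$. Let $d(z)$ be the distance from $z$ to a set of $M$ points in $[0,1]$. If $N\ge8(1+1/r)M\log(1+\frac1{2M\varepsilon})$, then every input sequence satisfies

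$$\frac1T\sum_{t<T}\ell_t^r\le\frac1T\sum_{t<T}(d(X_t)+\varepsilon)^r+\frac{rN^2}{\eta T}+\chi.$$

*Proof:* Take $s=L(d+\varepsilon)$ with $L=r/(4r+4)$, so that $\theta\ge1/2\ge L$. The range splits into at most $2M$ intervals, on each of which $d$ is the distance to one endpoint. Concavity of the logarithm gives $\int1/s\le(2M/L)\log(1+\frac1{2M\varepsilon})\le N$. Apply Theorem 3. QED.

**Theorem 4:** Let $\mu$ be any probability measure on $[0,1]$. Let $N\to\infty$, with the cap $\kappa$, the constant rate $\eta$ and the horizon $T$ depending on $N$ so that

$$\eta\le\kappa\to0,\qquad\frac{\eta T}{N^{r+2}}\to\infty,\qquad\text{and, if }r<1,\quad\frac{N^{1-r}\eta}{\kappa}\to0.$$

The initial vectors are arbitrary.

(a) If the empirical distribution of $X_0,\dots,X_{T-1}$ converges weakly to $\mu$, then $\limsup N^rT^{-1}\sum_{t<T}\ell_t^r\le H$.

(b) If the inputs are i.i.d. with law $\mu$, then

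$$\frac{N^r}T\sum_{t<T}E|X_t-\hat X_t|^r\longrightarrow c_rH.$$

(c) If $\mu$ has infinite support, the equilibria of Theorem 1 satisfy $N^{r+1}q\to H$ and $N^rD_r\to c_rH$.

*Proof:* Take $v$ from Proposition 2 and put $s=v/N$. Then $\theta\to1$, and the last two terms of eq. (9) are $o(N^{-r})$. Since $v^r$ is continuous, the upper limit in (a) is at most $\int v^r\,d\mu\le H+\varepsilon$. Letting $\varepsilon\to0$ proves (a).

For (b), the conditional expectations of $\ell_t^r$ and $|X_t-\hat X_t|^r$ given the past are $W(x(t))$ and $D_r(x(t))$, computed with the half-open intervals. Taking expectations in eq. (9) gives $\limsup N^rT^{-1}\sum_{t<T}EW(x(t))\le H$. Proposition 1 now gives the upper bound in (b), and eq. (2) gives the lower bound.

For (c), the proof of eq. (10) also applies with $h=\kappa=0$. Use it on the $j$-th equilibrium interval, with $m_j=G(x_j^*)-G(x_{j-1}^*)$, integrate against $\mu_j$, and sum over $j$. Since $\sum_jm_j=N$,

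$$W=Nq=q\sum_j(1+r-rm_j)\le\theta^{-r}N^{-r}(H+\varepsilon).$$

Proposition 1 and eq. (2) complete the proof. QED.

By eq. (2), the limit in (b) is that of the best quantizer designed with knowledge of $\mu$, although the average includes the whole learning period. For $r\ge1$ one may take $\eta=\kappa=1/\log N$ and $T=\lceil N^{r+2}\log^2N\rceil$. The constant in (a) is also the best possible in expectation: by Proposition 1, any partition chosen from past i.i.d. inputs has $N^rE\ell_t^r\ge H$.

## 5 Conclusion

On a bounded range and for $0<r<\infty$, the order-preserving form (4) of $BAR_r$ needs no regularity of the source. With decreasing rates, it converges along every typical sequence of a law with at least $N$ support points. With a small constant rate, it obeys a distortion bound on every sequence, and for i.i.d. inputs it attains Zador's constant in the regime of Theorem 4. The average fast rule, on the other hand, can be unstable even for smooth positive densities. Unbounded ranges are not treated here, and we do not claim that the exponent $1/3$ or the threshold $N=25$ is optimal.

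## Appendix 1

We first construct an equilibrium and a Liapunov function for eq. (3). We then transfer convergence to the on-line rule. The support of $\mu$ has at least $N$ points throughout.

**Definitions:** The completed graph of the distribution function is

$$\Gamma=\{(z,u)\in[0,1]^2:\ \mu([0,z))\le u\le\mu([0,z])\}.$$

The map $(z,u)\mapsto\sigma=z+u$ is a bijection from $\Gamma$ onto $[0,2]$. Both coordinates of its inverse $(z(\sigma),u(\sigma))$ are nondecreasing and 1-Lipschitz. States therefore correspond to chains $0=\sigma_0\le\dots\le\sigma_N=2$, which form a compact set. For $\sigma\le\sigma'$ put

$$w(\sigma,\sigma')=(z(\sigma')-z(\sigma))^r\,(u(\sigma')-u(\sigma)),$$

so that $w_j=w(\sigma_{j-1},\sigma_j)$. This function is continuous and nondecreasing under inclusion of intervals. It also has the following property, because shrinking an interval strictly decreases at least one of the two factors:

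(M) If $w$ is positive on an interval, it is strictly smaller on every proper closed subinterval.

**Lemma 1:** There is an equilibrium chain $\sigma^*$ with common value $q>0$.

*Proof:* Choose $N$ support points and place a boundary strictly between each consecutive pair. All $w_j$ are then positive, so $q=\max_\sigma\min_jw_j>0$. Among the maximizers, choose one with the fewest indices satisfying $w_j=q$.

If the $w_j$ are not all equal, there are adjacent indices $j,k$ with $w_j=q<w_k$. Move their common endpoint slightly into the $k$-th interval. By (M) and continuity, both values then exceed $q$. This contradicts either maximality or the choice of maximizer. QED.

**Lemma 2:** There is a continuous, strictly increasing $g:[0,2]\to[0,N]$ with $g(\sigma_j^*)=j$ for all $j$ such that, whenever $\sigma\le\sigma'$,

$$\big(g(\sigma')-g(\sigma)-1\big)\big(w(\sigma,\sigma')-q\big)\ge K^{-1}|w(\sigma,\sigma')-q|^\beta.\tag{11}$$

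*Proof:* For $\sigma\le\sigma_{N-1}^*$ we have $w(\sigma,\sigma)=0$ and $w(\sigma,2)\ge q$. By (M), there is a unique point $S\sigma$ with $w(\sigma,S\sigma)=q$, and $S$ is strictly increasing. The same argument for the left endpoint shows that $S$ maps onto $[\sigma_1^*,2]$. Thus $S$ is a homeomorphism onto that interval, and $S\sigma_k^*=\sigma_{k+1}^*$.

We choose a particular solution of Abel's equation $g\circ S=g+1$. For $0\le\sigma\le\sigma_1^*$ and $0\le k<N$, define

$$g(S^k\sigma)=k+\frac12\sum_{i=0}^{N-1}(S^i\sigma-\sigma_i^*).$$

The sum is $0$ at $\sigma=0$ and telescopes to $2$ at $\sigma=\sigma_1^*$. The pieces therefore join continuously, $g(\sigma_k^*)=k$, and $g\circ S=g+1$. Every term of the sum increases with $\sigma$, and the term $i=k$ is the argument of $g$ minus a constant. Hence

$$g(b)-g(a)\ge(b-a)/2\qquad(0\le a\le b\le2).$$

Suppose $\sigma\le\sigma_{N-1}^*$ and let $d=|\sigma'-S\sigma|$. The two factors in eq. (11) are

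$$g(\sigma')-g(S\sigma)\qquad\text{and}\qquad w(\sigma,\sigma')-w(\sigma,S\sigma).$$

They have the same sign, and the first has magnitude at least $d/2$. Moving one endpoint by $d$ changes the length and the mass by amounts that sum to $d$, and both quantities lie in $[0,1]$. So the second factor has magnitude at most $rd$ if $r\ge1$, and at most $2d^r$ if $r<1$. Eliminating $d$ gives eq. (11).

If $\sigma>\sigma_{N-1}^*$, then $\sigma'>\sigma_1^*$ and $S^{-1}\sigma'<\sigma$. The factors are now $g(S^{-1}\sigma')-g(\sigma)$ and $w(\sigma,\sigma')-w(S^{-1}\sigma',\sigma')$. The same argument applies with $d=\sigma-S^{-1}\sigma'$. QED.

**Lemma 3:** Every state satisfies

$$\sum_{j=1}^{N-1}(g(\sigma_j)-j)(w_{j+1}-w_j)\le-K^{-1}\sum_{j=1}^N|w_j-q|^\beta.\tag{12}$$

The right-hand side vanishes only at $\sigma^*$, which is the only equilibrium.

*Proof:* Put $m_j=g(\sigma_j)-g(\sigma_{j-1})$, so that $\sum_j(m_j-1)=0$. For any real numbers $f_1,\dots,f_N$, summation by parts gives

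$$\sum_{j=1}^{N-1}(g(\sigma_j)-j)(f_{j+1}-f_j)=-\sum_{j=1}^N(m_j-1)(f_j-q).\tag{13}$$

Take $f_j=w_j$ and apply Lemma 2 to obtain eq. (12). If all $w_j=q$, property (M) gives $\sigma_1=\sigma_1^*$, then $\sigma_2=\sigma_2^*$, and so on. At any equilibrium the left-hand side of eq. (12) vanishes, so all $w_j=q$. QED.

Now let $G(z)=g\big(z+\mu([0,z))\big)$ and define

$$V(x)=\sum_{j=1}^{N-1}\int_{x_j^*}^{x_j}(G(z)-j)\,dz.$$

**Lemma 4:** The function $V$ is Lipschitz, takes values in $[0,N^2]$, and vanishes only at $x^*$. Along any solution of eq. (3),

$$\frac{dV}{d\tau}\le-K^{-1}\sum_j|w_j-q|^\beta\quad\text{almost everywhere}.\tag{14}$$

For each $\varepsilon>0$ there is $B(\varepsilon)$ such that every solution has $V(x(\tau))\le\varepsilon$ at all times $\tau\ge B(\varepsilon)$ in its domain.

*Proof:* For any state, $G(z)<g(\sigma_j)$ when $z<x_j$, and $G(z)>g(\sigma_j)$ when $z>x_j$. Applied to the equilibrium, together with $0\le G\le N$, this gives the first assertion. It also shows that $\psi=(g(\sigma_j)-j)_j$ is a subgradient of the convex function $V$ at $x$.

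At almost every time, both $x$ and $V\circ x$ are differentiable. Divide the inequality

$$V(x(\tau+h))-V(x(\tau))\ge\psi\cdot(x(\tau+h)-x(\tau))$$

by $h$, and let $h\to0$ from both sides. We obtain $dV/d\tau=\psi\cdot dx/d\tau$, so eq. (14) follows from Lemma 3.

The states with $V\ge\varepsilon$ form a compact set that excludes the equilibrium. On this set the right-hand side of eq. (14) is at most $-\gamma$ for some $\gamma>0$. Take $B(\varepsilon)=N^2/\gamma$. QED.

The next lemma follows the differential inclusion method of stochastic approximation (Benaïm *et al.*, 2005). We prove it directly because the inputs need not be random. Let $\bar x$ be the piecewise linear path with $\bar x(\tau_t)=x(t)$.

**Lemma 5:** Let the inputs be $\mu$-typical, let $B>0$, and let $a_n\to\infty$. A subsequence of $\bar x(a_n+\cdot)$ converges uniformly on $[0,B]$ to a solution of eq. (3).

*Proof:* On $[\tau_t,\tau_{t+1})$ put $U_j=\mathbb 1_{J_t\le j}$ and $A_j=\min\{\delta_j(t)^r,\kappa\delta_j(t)/\eta_t\}$. Then

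$$\frac{d\bar x_j}{d\tau}=A_{j+1}(U_{j+1}-U_j)-A_j(U_j-U_{j-1}).\tag{15}$$

Each $\bar x_j$ is 1-Lipschitz. Along a subsequence, $\bar x(a_n+\cdot)$ therefore converges uniformly to a Lipschitz path $\xi$, and each $U_j(a_n+\cdot)$ converges weak-$*$ in $L^\infty[0,B]$ to a function $u_j$. Almost everywhere, $0=u_0\le\dots\le u_N=1$.

The cap can act only when $\delta_j(t)<\eta_t/\kappa$, so $|A_j-\delta_j(t)^r|\le(\eta_t/\kappa)^r$. Thus $A_j(a_n+\cdot)$ converges uniformly to $(\xi_j-\xi_{j-1})^r$. Passing to the limit in the integrated form of eq. (15) gives eq. (3) for $(\xi,u)$.

It remains to show that $(\xi_j,u_j)\in\Gamma$ almost everywhere for $0<j<N$. Suppose that $z'<\xi_j<z''$ on a compact time interval $I$. Since $U_j=\mathbb 1_{X_t<x_j(t)}$, for large $n$ we have

$$\mathbb 1_{\bar X<z'}\le U_j\le\mathbb 1_{\bar X\le z''}\quad\text{on }a_n+I.$$

Eq. (5) and the portmanteau theorem give

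$$\mu((-\infty,z'))\le\frac1{|I|}\int_Iu_j\le\mu((-\infty,z'']).$$

Shrink $I$ to a Lebesgue point $\tau$ of $u_j$, and then let $z'\uparrow\xi_j(\tau)$ and $z''\downarrow\xi_j(\tau)$. QED.

**Lemma 6:** The sequences in the first case of Theorem 1(b) are $\mu$-typical. Those in the second case are almost surely $\mu$-typical.

*Proof:* Put $Y_t=\varphi(X_t)-\int\varphi\,d\mu$. Given $b$ and $n$, let $m$ be the largest index with $\tau_m\le\tau_n+b$. Since $\eta_t\to0$, it suffices to show that $\sum_{n\le t<m}\eta_tY_t\to0$ as $n\to\infty$.

In the first case, $M_n=\sum_{t<n}Y_t=o(n)$, and

$$\sum_{n\le t<m}\eta_tY_t=\eta_mM_m-\eta_nM_n+\sum_{n\le t<m}\eta_t\frac{M_{t+1}}{t+1+t_0}\longrightarrow0.$$

In the second case, $\sum_{n\le t<m}\eta_t^2\le b\sup_{t\ge n}\eta_t=o(1/\log n)$. By Hoeffding's inequality, the probabilities that $|\sum_{n\le t<m}\eta_tY_t|$ exceeds a fixed positive number are summable in $n$. Apply the Borel-Cantelli lemma for rational $b$ and a countable dense set of functions $\varphi$, and extend by approximation. QED.

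**Proof of Theorem 1:** Existence and uniqueness are Lemmas 1 and 3. Part (a) follows from Lemma 4, with eq. (6) obtained by integrating eq. (14).

For (b), suppose that $V(x(t_n))\ge2\varepsilon>0$ along a sequence $t_n\to\infty$. Apply Lemma 5 with $B=B(\varepsilon)$ and $a_n=\tau_{t_n}-B$. The limiting solution has $V(\xi(B))\ge2\varepsilon$, contrary to Lemma 4. Hence $V(x(t))\to0$, and $x(t)\to x^*$. Lemma 6 supplies the two special cases.

For (c), we smooth the Liapunov function. Put

$$G_\varepsilon(z)=\int_0^1G((1-\varepsilon)z+\varepsilon\zeta)\,d\zeta,\qquad V_\varepsilon(x)=\sum_{j=1}^{N-1}\int_0^{x_j}(G_\varepsilon(z)-j)\,dz.$$

The function $G_\varepsilon$ is $(N/\varepsilon)$-Lipschitz, and any two values of $V_\varepsilon$ differ by at most $N^2$. Each step moves at most two coordinates, by at most $\eta$, and the cap is inactive. Therefore

$$E[\Delta V_\varepsilon\mid x(t)=x]\le\eta\sum_{j=1}^{N-1}(G_\varepsilon(x_j)-j)(w_{j+1}-w_j)+N\eta^2/\varepsilon.\tag{16}$$

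For fixed $\zeta$, let $x^\zeta$ be the boundary vector with interior points $(1-\varepsilon)x_j+\varepsilon\zeta$, and let $w_j^\zeta$ and $m_j^\zeta$ be its values of $w_j$ and $m_j$. Then

$$|w_j-w_j^\zeta|\le\gamma:=2r\varepsilon+2\omega(\varepsilon),\qquad\sum_j|m_j^\zeta-1|\le2N.$$

Since $\mu$ has no atoms, $G(x_j^\zeta)$ is the value of $g$ at the $j$-th point of the chain of $x^\zeta$. Eq. (13) and Lemma 2 give

$$\begin{aligned}\sum_{j=1}^{N-1}(G(x_j^\zeta)-j)(w_{j+1}-w_j)&=-\sum_j(m_j^\zeta-1)(w_j-q)\\&\le-\frac1{2r}\sum_j(w_j^\zeta-q)^2+2N\gamma\\&\le-\frac1{2r}\sum_j(w_j-q)^2+3N\gamma.\end{aligned}$$

The last step uses $w_j,w_j^\zeta,q\in[0,1]$ and $r\ge1$. Average over $\zeta$, substitute in eq. (16), take expectations, and sum over $t<T$. This gives eq. (7). QED.

## Appendix 2

**Proof of Theorem 2:** With $b_j=N/(j(N-j))$, eq. (8) reads

$$\frac{dx_j}{d\tau}=-b_j\sum_{k=1}^N\Big(\mathbb 1_{k\le j}-\frac jN\Big)w_k.$$

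Let $I=\{N-3,N-2,N-1\}$ and $\varepsilon>0$. Choose positive lengths summing to one, with $\delta_1=\dots=\delta_{N-3}$ and $\delta_{k+1}^r=\varepsilon\delta_k^r$ for $k\in I$. Let $x^*$ be the corresponding boundary vector, and put $q=(\sum_k\delta_k^{-r})^{-1}$.

For $\Lambda>0$, choose a smooth positive density $p$ that gives $R_k$ the mass $q/\delta_k^r$ and satisfies

$$p(x_k^*)=\frac{\Lambda}{b_k\delta_k^r}\quad(k\in I),\qquad p(x_k^*)=1\quad(0<k<N-3).$$

Such a density exists because the point values can be set in neighborhoods of arbitrarily small mass. All $w_k$ equal $q$, so $x^*$ is the unique equilibrium. At $x^*$, the only nonzero derivatives with respect to $x_k$ are

$$\frac{\partial w_k}{\partial x_k}=\frac{rq}{\delta_k}+\delta_k^rp(x_k^*),\qquad\frac{\partial w_{k+1}}{\partial x_k}=-\frac{rq}{\delta_{k+1}}-\delta_{k+1}^rp(x_k^*).$$

Divide the Jacobian of eq. (8) by $\Lambda$ and let $\Lambda\to\infty$ with $\varepsilon$ fixed. The columns outside $I$ tend to zero. Hence the spectrum of the limit contains that of its $I\times I$ block, whose entries are

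$$-\frac{b_j}{b_k}\Big[\Big(\mathbb 1_{k\le j}-\frac jN\Big)-\varepsilon\Big(\mathbb 1_{k<j}-\frac jN\Big)\Big].$$

A diagonal similarity removes the factors $b_j/b_k$. As $\varepsilon\to0$, the resulting matrix tends to $-A/N$, where

$$A=\begin{pmatrix}3&3-N&3-N\\2&2&2-N\\1&1&1\end{pmatrix},\qquad\det(\nu\,\mathrm{Id}+A)=\nu^3+6\nu^2+4N\nu+N^2.$$

At $\nu=-6$ this polynomial equals $N(N-24)>0$, so it has a real root below $-6$. Its three roots sum to $-6$, so another root has positive real part. By continuity of eigenvalues, taking first $\varepsilon$ small and then $\Lambda$ large gives a Jacobian with an eigenvalue of positive real part.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), every trajectory converging to $x^*$ eventually lies in a fixed local $C^1$ manifold of dimension at most $N-2$. The flow maps are local diffeomorphisms, so the preimages of this manifold at integer times are null sets. Their union contains every initial vector attracted to $x^*$. QED.

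## Nomenclature

$D_r$ : $r$-th power distortion, eq. (1)

$\delta_j,\ y_j$ : length and midpoint of interval $R_j$

$\eta_t,\ \kappa$ : learning rate and step cap, eq. (4)

$H,\ c_r$ : factors of Zador's constant, eq. (2)

$\ell_t$ : length of the interval containing input $X_t$

$\mu,\ p$ : source law and density of its absolutely continuous part

$q,\ x^*$ : equilibrium value of the $w_j$, and equilibrium boundary vector

$s$ : spacing function of a competitor, eq. (9)

$w_j,\ W$ : $\delta_j^r$ times the mass of the $j$-th interval, and the sum of these terms
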